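\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Asymptotic Stability Criterion\\ for a Flexible Beam with an Attached Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hinged Euler--Bernoulli beam with constant coefficients and an attached spring-mass system is studied under collocated velocity feedback. By a theorem of Kalosha and Zuyev, the equilibrium is strongly asymptotically stable if every eigenvector of the undamped system is detected by some actuator. We give a short, self-contained proof by applying Parseval's identity to the limit of the energy. Neither precompactness of trajectories nor a general stability theorem is used. The condition is also shown to be necessary, and it is restated in terms of the sine coefficients of the actuator shapes.
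\end{abstract}

\section{Introduction}

Vibrations of an elastic structure are often suppressed by letting each actuator oppose the velocity measured at its own location. Such a feedback cannot increase the energy. The delicate question is whether finitely many actuators remove all the energy from infinitely many modes.

We consider this question for the model of Kalosha and Zuyev~\cite{KZ}. A beam of length $l$ is hinged at both ends and carries a shaker of mass $m>0$ and stiffness $\varkappa>0$ at a point $l_0\in(0,l)$. As in the stability analysis of~\cite{KZ}, the bending stiffness $EI$ and the linear density $\rho$ are positive constants. The shaker applies a force $F$, and $k$ piezoelectric actuators apply torques $M_1,\dots,M_k$. Their shape functions $\psi_j\in H^2(0,l)$ are real and vanish near $0$ and $l$, which includes all the shapes allowed in~\cite{KZ}. The deflection $w(x,t)$ satisfies
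\begin{equation}\label{Osc}
\rho\ddot w+EIw''''=\sum_{j=1}^k\psi_j''(x)M_j,\qquad x\in(0,l)\setminus\{l_0\},
\end{equation}
with the boundary conditions
\begin{equation}\label{BC}
w=w''=0\quad\text{at }x=0\text{ and }x=l.
\end{equation}
At $l_0$, the functions $w$, $w'$, $w''$ are continuous, and
\begin{equation}\label{IC}
m\ddot w(l_0,t)+\varkappa w(l_0,t)=EI\bigl(w'''(l_0-0,t)-w'''(l_0+0,t)\bigr)+F.
\end{equation}
Dots and primes are derivatives in $t$ and $x$. The loop is closed by
\begin{equation}\label{Ctrl}
F=-\alpha_0\dot w(l_0,t),\qquad M_j=-\alpha_j\int_0^l\psi_j''(x)\dot w(x,t)\,dx,\qquad \alpha_0,\dots,\alpha_k>0.
\end{equation}

The main theorem of~\cite{KZ} asserts that the equilibrium is strongly asymptotically stable if the feedback does not vanish on any eigenvector of the undamped system. {\em The purpose of this note is to give an elementary proof of that theorem, which is the implication (ii)$\Rightarrow$(i) of Theorem~\ref{th_main}.}

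Earlier proofs are discussed in Section~\ref{sec_rel}. Section~\ref{sec_aux} writes the system in operator form and provides a basis of undamped modes. Section~\ref{sec_lim} contains the stability argument, and Section~\ref{sec_stab} applies it to the beam.

The proof differs from the earlier ones in the following respects:
\begin{itemize}
\item convergence to zero follows from the single identity~\eqref{Key}, read first on the diagonal and then off the diagonal;
\item the resolvent, the spectrum and the limit sets of the closed-loop system are never examined;
\item nothing is needed about the growth, separation or multiplicity of the eigenfrequencies, or about the ratio $l_0/l$.
\end{itemize}
Besides basic facts on Hilbert and Sobolev spaces, we use only the spectral theorem for compact self-adjoint operators and the bounded perturbation theorem for semigroup generators.

\section{Related Work}\label{sec_rel}

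The proof in~\cite{KZ} computes the closed-loop resolvent, deduces precompactness of the trajectories, and applies LaSalle's principle. The invariant set is identified by means of the frequency asymptotics of~\cite{KZB} and a minimality theorem for exponentials. The lemma used in that step assumes that $l_0/l$ is rational and that a truncated frequency equation has simple roots.

The eigenvector criterion is classical for generators $A-BB^*$, where $A$ is skew-adjoint with compact resolvent and $B$ is bounded. A statement with references is given in~\cite[Theorem~2.9]{CST}, and the history is described in~\cite{CW}. The approach through the invariance principle goes back to Slemrod~\cite{S}.

Benchimol~\cite{B} obtains weak stability from the Sz.-Nagy--Foias theory of contractions. Compactness of the resolvent then upgrades weak convergence to strong convergence.

Another route locates the closed-loop spectrum and invokes the theorem of Arendt--Batty~\cite{AB} and Lyubich--V\~u~\cite{LV}; see~\cite{BV}. One may also use V\~u's stability theorem for semigroups commuting with a compact operator~\cite{V}. These derivations are brief once the general theorem is granted. Section~\ref{sec_lim} replaces both the general theorem and the study of the closed-loop operator needed to apply it.

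It is also known that compactness is not essential for perturbations of finite rank. In discrete time, Liaw and Treil~\cite{LT} treat contractions that are trace class perturbations of a unitary operator with singular spectrum. Using characteristic functions, they obtain strong stability of the completely nonunitary part. We therefore claim no novelty for the statement of Theorem~\ref{th_abs}.

The ingredients of our argument have their own history. The operator $P$ below is the classical asymptotic limit of a contraction semigroup~\cite{NF,KD}, and the corresponding seminorm underlies~\cite{LV}. The vanishing of a commutator's diagonal on eigenvectors is the mechanism of the virial theorem. Traces are a standard tool for dissipative operators~\cite[Chapter~V]{GK} and for the matrix Lyapunov equations of damping optimization~\cite{Ve}. We are not aware of an earlier proof of the criterion that combines them as below.

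\section{Auxiliary Results}\label{sec_aux}

We work with complex-valued functions. Since the equations have real coefficients, this does not affect stability. Equip $V=H^2(0,l)\cap H_0^1(0,l)$ and $W=L^2(0,l)\times\mathbb C$ with the Hilbert norms
\[
\|u\|_V^2=\int_0^lEI|u''|^2dx+\varkappa|u(l_0)|^2,\qquad
\|(v,q)\|_W^2=\int_0^l\rho|v|^2dx+m|q|^2.
\]
The first is equivalent to the $H^2$ norm on $V$. The state is $\xi=(u,v,q)=(w,\dot w,\dot w|_{x=l_0})$ in $X=V\times W$, and $\frac12\|\xi\|^2$ is its energy. Inner products are linear in the first argument.

Put $Lu=EI\bigl(u'''(l_0-0)-u'''(l_0+0)\bigr)$. The undamped motion is governed by the operator
\begin{equation}\label{A}
A(u,v,q)=\Bigl(v,\ -\frac{EI}{\rho}u'''',\ \frac{Lu-\varkappa u(l_0)}m\Bigr),
\end{equation}
where $u''''$ is taken separately on the two sides of $l_0$, with the domain
\[
D(A)=\left\{(u,v,q)\in X:\
\begin{aligned}
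&u|_{(0,l_0)}\in H^4,\quad u|_{(l_0,l)}\in H^4,\quad v\in V,\quad q=v(l_0),\\
&u''(0)=u''(l)=0,\quad u''(l_0-0)=u''(l_0+0)
\end{aligned}\right\}.
\]
In~\cite{KZ} the state has one more coordinate $p$, subject to $p=u(l_0)$ on the domain. This constraint is closed, so it holds along every classical or mild solution. We have eliminated $p$, which leaves the norm unchanged.

Let $b_0=\sqrt{\alpha_0}\,(0,0,1/m)$ and $b_j=\sqrt{\alpha_j}\,(0,\psi_j''/\rho,0)$ for $j=1,\dots,k$. These vectors belong to $X$, and
\begin{equation}\label{b}
\langle\xi,b_0\rangle=\sqrt{\alpha_0}\,q,\qquad
\langle\xi,b_j\rangle=\sqrt{\alpha_j}\int_0^l\psi_j''v\,dx.
\end{equation}
Hence the closed-loop system \eqref{Osc}--\eqref{Ctrl} takes the form
\begin{equation}\label{CL}
\dot\xi=\tilde A\xi,\qquad
\tilde A\xi=A\xi-\sum_{j=0}^k\langle\xi,b_j\rangle b_j,\qquad D(\tilde A)=D(A).
\end{equation}

The next lemma is proved by the usual variational argument.

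\begin{lemma}\label{le_A}
The operator $A$ is skew-adjoint, and $X$ has an orthonormal basis $\{e_n\}_{n=1}^\infty$ with $Ae_n=i\omega_ne_n$, $\omega_n\in\mathbb R\setminus\{0\}$.
\end{lemma}

\begin{proof}
The map $J:V\to W$, $J\varphi=(\varphi,\varphi(l_0))$, is injective, and it is compact by Rellich's theorem. Its adjoint is injective as well. Indeed, if $(v,q)\perp JV$, then test functions supported away from $l_0$ give $v=0$, and any $\varphi$ with $\varphi(l_0)\ne0$ then gives $q=0$. Thus
\[
K(f,h)=(-J^*h,\ Jf),\qquad f\in V,\ h\in W,
\]
is a compact, injective, skew-adjoint operator on $X$.

We claim that $A=K^{-1}$. The equality $(u,v,q)=K(f,g,r)$ means that $v=f$, $q=f(l_0)$, and
\begin{equation}\label{Weak}
\langle u,\varphi\rangle_V=-\int_0^l\rho g\bar\varphi\,dx-mr\bar\varphi(l_0)\qquad\text{for all }\varphi\in V.
\end{equation}
Testing away from $l_0$ shows that \eqref{Weak} implies $EIu''''=-\rho g$, and hence $u\in H^4$, on each side of $l_0$. For any $u\in V$ with this regularity, two integrations by parts give
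\[
\langle u,\varphi\rangle_V=\int_0^lEIu''''\bar\varphi\,dx-\bigl(Lu-\varkappa u(l_0)\bigr)\bar\varphi(l_0)
+EIu''\bar\varphi'\Big|_0^{l_0-0}+EIu''\bar\varphi'\Big|_{l_0+0}^{l}.
\]
The values $\varphi(l_0)$, $\varphi'(0)$, $\varphi'(l_0)$, $\varphi'(l)$ can be prescribed independently. So \eqref{Weak} holds exactly when $u$ meets the conditions in $D(A)$, $EIu''''=-\rho g$, and $Lu-\varkappa u(l_0)=mr$. This proves the claim.

The inverse of an injective skew-adjoint operator is skew-adjoint. The basis is supplied by the spectral theorem for the compact self-adjoint operator $iK$.
\end{proof}

\begin{corollary}\label{cor_T}
The operator $\tilde A$ generates a $C_0$-semigroup of contractions $T(t)$ on $X$.
\end{corollary}

\begin{proof}
The operator $A$ generates the unitary group $e_n\mapsto e^{i\omega_nt}e_n$. The sum of a generator and a bounded operator is again a generator~\cite[Section~3.1]{P}, so $T(t)$ exists. For $\xi\in D(A)$,
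\[
\frac d{dt}\|T(t)\xi\|^2=-2\sum_{j=0}^k|\langle T(t)\xi,b_j\rangle|^2\le0,
\]
and $D(A)$ is dense.
\end{proof}

\section{Limit Energy of the Trajectories}\label{sec_lim}

We now show that no energy remains as $t\to\infty$. This is done first for the trajectories starting at $b_0,\dots,b_k$, and then for all the others. Like the proof of Corollary~\ref{cor_T}, the argument does not depend on the particular form of $A$ and $b_j$.

\begin{theorem}\label{th_abs}
Let $A$ be a skew-adjoint operator on a Hilbert space $X$ with an orthonormal basis of eigenvectors, $Ae_n=i\omega_ne_n$. Let $b_0,\dots,b_k\in X$, and let $T(t)$ be the contraction semigroup of~\eqref{CL}. If no eigenvector of $A$ is orthogonal to all of $b_0,\dots,b_k$, then $\|T(t)\xi\|\to0$ as $t\to\infty$ for every $\xi\in X$.
\end{theorem}

\begin{proof}
For each $\xi$, the function $\|T(t)\xi\|^2$ is nonincreasing and so has a limit. By polarization, the formula
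\begin{equation}\label{P}
\langle P\xi,\eta\rangle=\lim_{t\to\infty}\langle T(t)\xi,T(t)\eta\rangle
\end{equation}
defines a bounded self-adjoint operator $P$. We have to show that $P=0$.

By \eqref{P}, the quantity $\langle PT(\tau)e_n,T(\tau)e_s\rangle$ does not depend on $\tau\ge0$. Differentiating it at $\tau=0$ gives $\langle P\tilde Ae_n,e_s\rangle+\langle Pe_n,\tilde Ae_s\rangle=0$, that is,
\begin{equation}\label{Key}
i(\omega_n-\omega_s)\langle Pe_n,e_s\rangle
=\sum_{j=0}^k\Bigl(\langle e_n,b_j\rangle\langle Pb_j,e_s\rangle+\langle e_n,Pb_j\rangle\langle b_j,e_s\rangle\Bigr).
\end{equation}
Put $s=n$ and sum over $n$. Every left-hand side is zero, so Parseval's identity yields
\[
0=2\sum_{j=0}^k\langle Pb_j,b_j\rangle=2\sum_{j=0}^k\lim_{t\to\infty}\|T(t)b_j\|^2.
\]
Thus $T(t)b_j\to0$, and \eqref{P} gives $Pb_j=0$ for every $j$.

The right-hand side of \eqref{Key} therefore vanishes for all $n$ and $s$. Hence the expansion of $Pe_n$ contains only those $e_s$ with $\omega_s=\omega_n$, so $Pe_n\in\ker(A-i\omega_n)$. Moreover, $\langle Pe_n,b_j\rangle=\langle e_n,Pb_j\rangle=0$ for every $j$. The hypothesis forces $Pe_n=0$. This holds for all $n$, so $P=0$.
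\end{proof}

\section{Asymptotic Stability}\label{sec_stab}

The equilibrium $\xi=0$ of \eqref{CL} is called strongly asymptotically stable if it is Lyapunov stable and $\|T(t)\xi\|\to0$ for every $\xi\in X$. We write $\mathbb N=\{1,2,\dots\}$.

\begin{theorem}\label{th_main}
For the closed-loop system \eqref{Osc}--\eqref{Ctrl}, with positive constants $EI$, $\rho$, $m$, $\varkappa$, $\alpha_0,\dots,\alpha_k$ and any $l_0\in(0,l)$, the following are equivalent:
\begin{itemize}
\item[(i)] the equilibrium $\xi=0$ is strongly asymptotically stable;
\item[(ii)] every eigenvector $(u,v,q)$ of $A$ satisfies $v(l_0)\ne0$ or $\int_0^l\psi_j''v\,dx\ne0$ for some $j\in\{1,\dots,k\}$;
\item[(iii)] for every $n\in\mathbb N$ with $nl_0/l\in\mathbb N$, there is $j\in\{1,\dots,k\}$ such that $\int_0^l\psi_j(x)\sin\frac{\pi nx}l\,dx\ne0$.
\end{itemize}
\end{theorem}

If $l_0/l$ is irrational, condition (iii) is vacuous, so the shaker alone stabilizes the beam.

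\begin{proof}
(ii)$\Rightarrow$(i). Since $q=v(l_0)$ on $D(A)$, formulas~\eqref{b} show that (ii) says precisely that no eigenvector of $A$ is orthogonal to all the $b_j$. Corollary~\ref{cor_T} gives Lyapunov stability. Lemma~\ref{le_A} and Theorem~\ref{th_abs} give convergence to zero. This completes the proof of the theorem of~\cite{KZ}; the remaining implications are supplements.

(i)$\Rightarrow$(ii). If $A\xi=i\omega\xi$, $\xi\neq0$, and $\xi$ is orthogonal to all the $b_j$, then $e^{i\omega t}\xi$ is a solution of \eqref{CL} with constant nonzero norm.

(ii)$\Leftrightarrow$(iii). Let $(u,v,q)$ be an eigenvector with eigenvalue $i\omega$ and $v(l_0)=0$. Then $v=i\omega u$ with $\omega\ne0$, so $u(l_0)=q=0$ and $u\not\equiv0$. The third component of \eqref{A} gives $Lu=0$. Hence $u''''=\mu^4u$ on the whole of $(0,l)$, where $\mu=(\rho\omega^2/EI)^{1/4}$. The conditions at $x=0$ give $u=c\sin\mu x+d\sinh\mu x$, and those at $x=l$ give $d=0$ and $\mu=\pi n/l$ with $n\in\mathbb N$. Finally, $u(l_0)=0$ means that $nl_0/l\in\mathbb N$. Conversely, each such sine yields eigenvectors $(u,\pm i\omega u,0)$. For these functions, $\int_0^l\psi_j''u\,dx=-\mu^2\int_0^l\psi_ju\,dx$, and the equivalence follows.
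\end{proof}

\begin{remark}
In~\cite{KZ}, condition (ii) is written for an enumerated family of eigenvectors, and the proof uses linear independence of the corresponding exponentials, which requires distinct eigenvalues. When the eigenvalues are simple, checking (ii) on one eigenbasis is the same as checking it on all eigenvectors. In general it must be imposed on all of them, as the following example shows.

Take $EI=\rho=1$, $l=2\pi$, $l_0=\pi$, and $\varkappa=m+4\coth\pi$. Let $u_1=\sin x$. Let $u_2=\sin x+\sinh x/\cosh\pi$ on $[0,\pi]$, extended evenly about $\pi$. Then $u_2'(\pi)=0$ and $Lu_2=4=(\varkappa-m)u_2(\pi)$. Hence both $u_1$ and $u_2$ yield eigenvectors for each of the eigenvalues $\pm i$.

Now take $k=1$ and $\psi_1=\chi''+\chi$, where $\chi$ is the convolution of eight copies of the indicator function of $[\frac18,\frac14]$. Then $\psi_1\in C^4$ is supported in $[1,2]$, and
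\[
\int_0^{2\pi}\psi_1(x)\sin\nu x\,dx=(1-\nu^2)\Bigl(\frac2\nu\sin\frac\nu{16}\Bigr)^8\sin\frac{3\nu}2,\qquad\nu\in\mathbb N.
\]
This vanishes only for $\nu=1$. So the eigenvectors violating (ii) are exactly the nonzero multiples of $(u_1,\pm iu_1,0)$, and the system is not asymptotically stable. Yet the eigenspaces for $\pm i$ have dimension at least two, so some orthonormal eigenbasis avoids these vectors.
\end{remark}

\section{Conclusion}

The stability theorem of~\cite{KZ} follows from the existence of an orthonormal basis of undamped modes and from identity~\eqref{Key}. The sum of its diagonal entries shows that the trajectories starting at the actuator vectors decay. Its off-diagonal entries, together with the eigenvector condition, extend the decay to every trajectory. The argument relies on the feedback being linear, bounded and collocated, and it gives no rate of convergence.

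\end{document}
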